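# On the Error Introduced by Correct Bounds in the Oblique Projections Method for Least Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The purpose of this paper is to determine how much a correct box constraint can spoil the reconstruction computed by the alternating scheme underlying the BIOP algorithm of Scolnik, Echebest and Guardarucci. We assume that the true solution lies in the box and solves the unconstrained least squares problem. For exact projections we obtain the worst final error in closed form. If the scheme without bounds recovers the true solution, the scheme with bounds can retain up to the fraction $\sin\theta\,\exp(-\theta\cot\theta)$ of the initial error, where $\cos\theta\,\exp(\theta\tan\theta)$ is a Kantorovich quotient of that error. This constant is best possible, and the examples approaching it also work with the incomplete projections of BIOP. With exact projections and condition number at most $\kappa$, the worst fraction is zero only for $\kappa=1$, and it equals $1-(\pi^2/4+o(1))/\ln\kappa$ as $\kappa\to\infty$.

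*Keywords:* Box constraints, oblique projections, minimal norm solution, worst case error.

*MSC:* 65F10, 65F22, 90C25

## 1. Introduction

In image reconstruction the unknown densities are usually known to lie between given bounds. This information leads to the problem

$$\min_{x\in\mathcal B}\|Ax-b\|_{D_m}^2, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $\mathcal B$ is a compact box and $D_m$ is a positive diagonal matrix of weights.

For the problem without bounds, Scolnik, Echebest, Guardarucci and Vacchino [13] introduced the incomplete oblique projections method (IOP). Its extension [14] to rank deficient matrices converges to the minimal norm solution. The BIOP algorithm [15] incorporates the box. It is an inexact implementation of alternating projections between $\{[x;Ax-b]:x\in\mathcal B\}$ and $\mathcal B\times\{0\}$. In the variable $x$, the exact scheme is the following proximal point method.

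**Algorithm 1.** (*Exact scheme*) Given $x^0\in\mathcal B$, compute

$$x^{k+1}=\operatorname*{argmin}_{x\in\mathcal B}\ \|x-x^k\|^2+\|Ax-b\|_{D_m}^2,\qquad k=0,1,\dots$$

In the experiments of [15], BIOP comes closer to the true image than IOP does. We ask whether this must be so. *Can bounds that the true image satisfies make the reconstruction worse, and if so, by exactly how much?*

Suppose that the true image $x^\dagger\in\mathcal B$ is an unconstrained least squares solution. Constrained Tikhonov regularization [11] tends to the solution of (1) nearest to $x^0$, so its limit is never harmed by the bounds. Projection methods need not select that solution. For Algorithm 1, the only general estimate of the final error that we know is Fejér monotonicity, $\|x^\infty-x^\dagger\|\le\|x^0-x^\dagger\|$ [12].

We replace the factor $1$ in this estimate by the optimal one (Theorems 1 and 2). It depends on two numbers attached to the problem without bounds. Theorem 3 gives the consequences in terms of the condition number.

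The lack of a satisfactory theory for projected iterations in ill-posed problems is discussed in [5, 6]. Al-Ghattas [1] has shown that tightening a correct constraint can increase the risk of the least squares estimator. That effect is caused by noise, whereas ours occurs with exact data. The idea of turning a trajectory with little loss of norm comes from the counterexamples to strong convergence of Baillon [2] and Hundal [9]. Our Lemma 1 measures the cost of such a turn. Related estimates are the monotonicity of the rate of alternating projections in [10] and the logarithmic path length bounds for quadratic functions in [7].

Section 2 contains the definitions and the basic inequality. The error bound is proved in Section 3, and the worst case problems are constructed in Section 4.

**Notations.**

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf e_i$ is the $i$-th coordinate vector.
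- $P_C$ is the orthogonal projection onto a closed convex set $C$, and $N_C(x)$ is its normal cone at $x$.
- $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.
- $\kappa(A)$ is the ratio of the largest to the smallest nonzero singular value of $A$.
- $x^\infty$ is the limit of $\{x^k\}$. For Algorithm 1 it exists and solves (1) [12].

## 2. Some Basic Results

Replacing $(A,b)$ by $(D_m^{1/2}A,D_m^{1/2}b)$, we take $D_m=I$ unless stated otherwise. Our standing assumption is

$$x^\dagger\in\mathcal B,\qquad A^T(Ax^\dagger-b)=0. \tag{2}$$

The system may be inconsistent. By (2), $\|Ax-b\|^2$ and $\|A(x-x^\dagger)\|^2$ differ by a constant. We put

$$e^k=x^k-x^\dagger,\qquad \rho_k=\|Ae^k\|.$$

Write $e^0=u+u^\perp$, with $u$ in the range of $A^T$ and $Au^\perp=0$. We assume $u\ne0$, since otherwise $x^0$ is already a solution. Without bounds the errors are $(I+A^TA)^{-k}e^0$, and they tend to $u^\perp$.

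**Definition 1.** *Let $w$ be the minimal norm solution of $A^Tw=u$. The angle $\alpha\in[0,\pi/2)$ and the quotient $K$ of the problem are given by*

$$\sin\alpha=\frac{\|u^\perp\|}{\|e^0\|},\qquad K=\frac{\|w\|\,\|Au\|}{\|u\|^2}.$$

Thus $\sin\alpha$ is the final relative error without bounds, and $\alpha=0$ means exact recovery. Neither number depends on the box or on the scale of $A$. The identity $\|u\|^2=\langle w,Au\rangle$ and the Kantorovich inequality for $A^TA$ on its range give

$$1\le K\le\tfrac12\big(\kappa(A)+\kappa(A)^{-1}\big). \tag{3}$$

**Definition 2.** *Given $\alpha\in[0,\pi/2)$ and $K\ge1$, let $\theta\in[\alpha,\pi/2)$ solve*

$$\cos\theta\,\exp\big((\theta-\alpha)\tan\theta\big)=K\cos\alpha, \tag{4}$$

*and set*

$$\Psi(\alpha,K)=\sin\theta\,\exp\big(-(\theta-\alpha)\cot\theta\big),\qquad \Psi(0,1)=0. \tag{5}$$

As functions of $\theta$, the left side of (4) and the right side of (5) have logarithmic derivatives $(\theta-\alpha)/\cos^2\theta$ and $(\theta-\alpha)/\sin^2\theta$. The left side of (4) tends to infinity as $\theta\to\pi/2$. Hence $\theta$ is well defined, and $\Psi(\alpha,K)$ increases continuously from $\sin\alpha$ towards $1$ as $K$ increases from $1$. Table 1 lists some values.

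| $\theta$ | $\pi/6$ | $\pi/4$ | $\pi/3$ | $5\pi/12$ | $4\pi/9$ |
|---|---|---|---|---|---|
| $K$ | 1.17 | 1.55 | 3.07 | 34.2 | 477 |
| $\Psi(0,K)$ | 0.20 | 0.32 | 0.47 | 0.68 | 0.77 |

Table 1: Values of (4) and (5) for $\alpha=0$.

**Example 1.** Let

$$A=\begin{pmatrix}1&0&0\\1&-1&1\end{pmatrix},\qquad b=0,\qquad \mathcal B=[0,1]^3,\qquad x^\dagger=0,\qquad x^0=\mathbf e_1 .$$

Here $\alpha=0$ and $K=\sqrt2$, so the scheme without bounds converges to $x^\dagger$. Algorithm 1 gives $x^1=(\frac25,\frac15,0)$ and $x^2=(\frac15,\frac15,0)$.

An unconstrained step multiplies the residual by $\frac17\begin{pmatrix}4&-1\\-1&2\end{pmatrix}$. Starting from $x^2$, such steps produce residuals with signs $(+,-)$. Each coordinate therefore moves monotonically towards that of $(0,\frac1{10},\frac1{10})$, which is the projection of $x^2$ onto the null space. These steps remain in the box, and so $x^\infty=(0,\frac1{10},\frac1{10})\ne x^\dagger$.

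To study the general case, let $e(t)$ and $\rho(t)$, $t\ge0$, be the piecewise linear interpolants of $e^k$ and $\rho_k$. By convexity, $\|Ae(t)\|\le\rho(t)$. With $R(t)=\|e(t)\|$, define

$$\ell(t)=\ln\frac{R(0)}{R(t)},\qquad s(t)=\ln\frac{\rho(0)/R(0)}{\rho(t)/R(t)},\qquad \psi(t)=\alpha+\int_0^t\Big\|\Big(\frac eR\Big)'\Big\|.$$

These functions record the reduction of the error, the reduction of the ratio of residual to error, and the angle through which the error has turned.

**Lemma 1.** *For Algorithm 1, $\rho(t)$ and $R(t)$ are positive, and $2k\rho_k^2\le\|e^0\|^2$. At every noninteger $t$,*

$$\ell'>0,\qquad s'\ge0,\qquad (\psi')^2\le \ell'\,s'. \tag{6}$$

*Proof.* Let $d=x^k-x^{k+1}$ and $\Delta=\rho_k-\rho_{k+1}$. The optimality condition of the step is

$$\langle A^TAe^{k+1}-d,\ y-x^{k+1}\rangle\ge0\qquad\text{for all }y\in\mathcal B.$$

Taking $y=x^\dagger$ and $y=x^k$, we obtain

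$$\langle d,e^{k+1}\rangle\ge\rho_{k+1}^2,\qquad \|d\|^2\le\langle Ae^{k+1},Ae^k-Ae^{k+1}\rangle\le\rho_{k+1}\Delta. \tag{7}$$

If $\rho_{k+1}=0$, then $d=0$ and $\rho_k=0$. Since $\rho_0>0$, every $\rho_k$ is positive, and then $\Delta\ge0$. The first inequality also gives $\|e^k\|^2\ge\|e^{k+1}\|^2+2\rho_{k+1}^2$. Summation yields $2k\rho_k^2\le\|e^0\|^2$.

For $k<t<k+1$ put $\lambda=k+1-t$, so that $e=e^{k+1}+\lambda d$ and $\rho=\rho_{k+1}+\lambda\Delta$. Then $\langle e,e'\rangle=-\langle e,d\rangle<0$, whence $R>0$ and $\ell'>0$. In the following expression the terms containing $\lambda$ cancel, and (7) gives

$$\langle e,e'\rangle\rho'-\rho\|e'\|^2=\langle e^{k+1},d\rangle\Delta-\rho_{k+1}\|d\|^2\ge0 .$$

We have $\|e'\|^2=R^2\big((\ell')^2+(\psi')^2\big)$ and $-\rho'/\rho=\ell'+s'$. Dividing by $\rho R^2$, we get

$$(\ell')^2+(\psi')^2\le\ell'(\ell'+s'),$$

which proves (6). $\square$

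## 3. The Error Bound

**Theorem 1.** *Assume (2), and let $\{x^k\}$ be generated by Algorithm 1. Put $\Psi=\Psi(\alpha,K)$. Then:*

*(i) $\operatorname{dist}(e^k,\mathbb Ru)\le\Psi\|e^0\|$ for every $k$.*

*(ii) $\displaystyle\|e^k\|^2\le\Big(\Psi^2+\frac{\|w\|^2}{2k\|u\|^2}\Big)\|e^0\|^2$ for every $k\ge1$.*

*(iii) $\|x^\infty-x^\dagger\|\le\Psi\,\|x^0-x^\dagger\|$.*

*These statements remain true if $\mathcal B$ is any closed convex set.*

*Proof.* Let $\varphi(t)$ be the angle between $e(t)$ and $u$. Since $\varphi(0)=\alpha$, the triangle inequality on the sphere gives $\varphi\le\psi$. Moreover,

$$|\langle e,u\rangle|=|\langle Ae,w\rangle|\le\rho\|w\|, \tag{8}$$

and therefore $\cos\varphi\le K\cos\alpha\,\exp(-s)$. Consequently, as long as $\psi<\pi/2$,

$$s\le\Lambda(\psi),\qquad\text{where }\ \Lambda(\psi)=\ln\frac{K\cos\alpha}{\cos\psi}. \tag{9}$$

This is the only property of $K$ that we use, and it is preserved when $K$ is increased. By continuity of $\Psi$ we may thus suppose $K>1$, so that $\theta>\alpha$. Note that $\Lambda'(\psi)=\tan\psi$ and that, by (4), $\Lambda(\theta)=(\theta-\alpha)\tan\theta$.

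From (6), for every $\mu\ge0$,

$$\ell'-2\mu\psi'+\mu^2s'\ge0. \tag{10}$$

Integrating with the constant $\mu=\cot\theta$, we obtain

$$\ell\ge2(\psi-\alpha)\cot\theta-s\cot^2\theta. \tag{11}$$

To prove (i) we show that $R\sin\varphi\le\Psi R(0)$ for every $t$. There are three cases.

*Case 1: $\psi(t)\le\theta$.* We may suppose $\psi(t)>0$. By (9) and (11),

$$\ell-\ln\sin\psi\ge\chi(\psi):=2(\psi-\alpha)\cot\theta-\Lambda(\psi)\cot^2\theta-\ln\sin\psi .$$

We have $\chi'(\psi)=-(\cot\theta-\cot\psi)^2\tan\psi\le0$ and $\chi(\theta)=-\ln\Psi$. Hence $R\sin\varphi\le R\sin\psi\le\Psi R(0)$.

*Case 2: $\theta<\psi(t)<\pi/2$.* Choose $t_1<t$ with $\psi(t_1)=\theta$. On $[t_1,t]$ consider

$$V=\ell-\ln\sin\psi-\big(\Lambda(\psi)-s\big)\cot^2\psi .$$

Its derivative with respect to time is

$$V'=\big(\ell'-2\psi'\cot\psi+s'\cot^2\psi\big)-\big(\Lambda(\psi)-s\big)(\cot^2\psi)'.$$

This is nonnegative by (9) and (10), because $\cot^2\psi$ is nonincreasing. By (11), $V(t_1)\ge\chi(\theta)$. Using (9) again,

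$$\ell(t)-\ln\sin\psi(t)\ge V(t)\ge V(t_1)\ge-\ln\Psi .$$

Thus $R\sin\varphi\le R\sin\psi\le\Psi R(0)$.

*Case 3: $\psi(t)\ge\pi/2$.* Let $t_2$ be the first time at which $\psi=\pi/2$. Passing to the limit in Case 2 gives $R(t_2)\le\Psi R(0)$, and $R(t)\le R(t_2)$.

This proves (i). By (8), the component of $e^k$ along $u$ has norm at most $\rho_k\|w\|/\|u\|$. Lemma 1 now gives (ii), and (iii) follows. The only properties of $\mathcal B$ used were convexity and closedness. $\square$

In particular, if $K=1$ then $\Psi=\sin\alpha$, and the bounds cannot increase the final error. By (3), this is the case whenever all nonzero singular values of $A$ are equal.

### 3.1. Incomplete projections with small weights

We next show that, for small weights, Algorithm 1 and BIOP end near the same point. In this subsection $D_m=hI$, and the set $\mathcal S=\{x\in\mathcal B:Ax=b\}$ is assumed nonempty. We write $f(x)=\frac12\|Ax-b\|^2$, and the norm in $\rho_k=\|Ax^k-b\|$ is not weighted.

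Let $\eta=1/(m+n)$ and $C=\operatorname{diag}\big(1/(1+h\|\mathbf a_i\|^2)\big)$, where the $\mathbf a_i$ are the rows of $A$. The average of the $m+n$ oblique projections used in [15] is

$$T[z;v]=\big[\,z-\eta hA^TC\varrho-\eta(z-P_{\mathcal B}z)\ ;\ v+\eta C\varrho\,\big],\qquad \varrho=Az-v-b.$$

**Algorithm 2.** (*BIOP, with the inner iteration implemented in* [15]) Given $x^k\in\mathcal B$, put $[z_0;v_0]=[x^k;0]$ and compute

$$[z_j;v_j]=\tfrac1{j+1}[z_0;v_0]+\tfrac j{j+1}T[z_{j-1};v_{j-1}],\qquad j=1,\dots,j_k .$$

Set $x^{k+1}=P_{\mathcal B}z_{j_k}$.

In [15] the index $j_k$ is selected by an acceptance test. We allow arbitrary $j_k\ge1$, and we omit the outer stopping test.

**Lemma 2.** *Let $6h\|A\|^2\le1$. For each step of Algorithm 1 or Algorithm 2 there is $h_k\in[\eta h/2,h]$ such that*

$$\big\|x^{k+1}-P_{\mathcal B}\big(x^k-h_k\nabla f(x^k)\big)\big\|\le8h^2\|A\|^3\rho_k. \tag{12}$$

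*Proof.* In Algorithm 1 we have $x^{k+1}=P_{\mathcal B}(x^k-h\nabla f(x^{k+1}))$ and $\rho_{k+1}\le\rho_k$. Thus $\|x^{k+1}-x^k\|\le h\|A\|\rho_k$, and (12) holds with $h_k=h$.

For Algorithm 2, put $r=Ax^k-b$, $B=\mathcal B-x^k$ and $Q_j=(1-\eta)I+\eta P_{jB}$. The map $Q_j$ is nonexpansive, and $jB\subset(j+1)B$. The vectors

$$\xi_j=(j+1)(z_j-x^k),\qquad E_j=(j+1)(Az_j-v_j-b)$$

satisfy $\xi_0=0$, $E_0=r$ and

$$\xi_j=Q_j\xi_{j-1}-\eta hA^TCE_{j-1},$$

$$E_j=(1-\eta)E_{j-1}+r+\big[A(\xi_j-\xi_{j-1})+\eta(I-C)E_{j-1}\big]. \tag{13}$$

Let $\delta_j=\operatorname{dist}(\xi_j,(j+1)B)$. We claim that

$$\eta\|E_j\|\le2\rho_k,\qquad \eta\delta_j\le2h\|A\|\rho_k .$$

Both bounds hold for $j=0$. If they hold for $j-1$, then

$$\delta_j\le(1-\eta)\delta_{j-1}+2h\|A\|\rho_k,\qquad \|\xi_j-\xi_{j-1}\|\le4h\|A\|\rho_k .$$

Since $\|I-C\|\le h\|A\|^2$, the bracket in (13) has norm at most $6h\|A\|^2\rho_k\le\rho_k$. The claim follows.

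Put $\gamma_j=1-(1-\eta)^j$. The bound on the bracket gives, by induction, $\|\eta E_{j-1}-\gamma_jr\|\le6h\|A\|^2\rho_k$. Hence $\|\eta CE_{j-1}-\gamma_jr\|\le8h\|A\|^2\rho_k$. Define

$$\bar\xi_0=0,\qquad \bar\xi_j=Q_j\bar\xi_{j-1}-h\gamma_jA^Tr .$$

By nonexpansiveness, $\|\xi_j-\bar\xi_j\|\le8jh^2\|A\|^3\rho_k$.

The means $\bar\gamma_j=(\gamma_0+\dots+\gamma_j)/(j+1)$ increase, and they lie in $[\eta/2,1]$ for $j\ge1$. Therefore (12) will follow, with $h_k=h\bar\gamma_{j_k}$, from the identity

$$P_B\big(\bar\xi_j/(j+1)\big)=P_B(-h\bar\gamma_jA^Tr). \tag{14}$$

We check (14) in one coordinate, omitting its index. Let $\lambda$ be that coordinate of $-hA^Tr$. By symmetry suppose $\lambda\ge0$, and let $U\ge0$ be the corresponding upper bound of $B$.

We have $\bar\xi_j=(j+1)\bar\gamma_j\lambda$ up to and including the first index $j_0$, if there is one, for which $\bar\gamma_{j_0}\lambda>U$. For $j>j_0$ we have $\gamma_j\lambda>U$, so $\bar\xi_{j-1}\ge jU$ implies $\bar\xi_j\ge(j+1)U$. From $j_0$ onwards both sides of (14) are thus equal to $U$. $\square$

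We use the following facts on gradient flows [3, 4]. The problem

$$0\in X'+\nabla f(X)+N_{\mathcal B}(X),\qquad X(0)=x^0, \tag{15}$$

has a unique Lipschitz solution, which converges to a point $X_\infty\in\mathcal S$. If a Lipschitz curve $Y$ in $\mathcal B$ satisfies $g\in Y'+\nabla f(Y)+N_{\mathcal B}(Y)$ almost everywhere, with $g$ integrable, then

$$\|X(t)-Y(t)\|\le\|X(0)-Y(0)\|+\int_0^t\|g\|. \tag{16}$$

**Lemma 3.** *For all sufficiently small $h$, both algorithms converge to points of $\mathcal S$. Their limits tend to $X_\infty$ as $h\to0$, uniformly with respect to the choice of the $j_k$.*

*Proof.* Let $\tilde x^k=P_{\mathcal B}(x^k-h_k\nabla f(x^k))$. Let $Z$ interpolate the points $x^k$ linearly at the times $t_k=\sum_{i<k}h_i$. Since $\mathcal B$ is bounded, (12) shows that on $(t_k,t_{k+1})$

$$Z'=(\tilde x^k-x^k)/h_k+O(h)=O(1),$$

and that $Z$ is within $O(h)$ of both $x^k$ and $\tilde x^k$. The projection inequality for $\tilde x^k$ then gives $\langle Z'+\nabla f(Z),Z-y\rangle\le O(h)$ for all $y\in\mathcal B$.

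Take $y=X$ and add the inequality $\langle X'+\nabla f(X),X-Z\rangle\le0$. By monotonicity of $\nabla f$, we get $(\|Z-X\|^2)'\le O(h)$. Hence $Z\to X$ uniformly on bounded time intervals.

It remains to control the tail. For $y\in\mathcal S$,

$$\|\tilde x^k-y\|^2\le\|x^k-y\|^2-h_k\rho_k^2. \tag{17}$$

Let $d_k=\operatorname{dist}(x^k,\mathcal S)$. Hoffman's bound [8] provides $H>0$, depending only on the problem, such that $\operatorname{dist}(x,\mathcal S)\le H\|Ax-b\|$ on $\mathcal B$. So (17) implies

$$\operatorname{dist}(\tilde x^k,\mathcal S)\le d_k-h_k\rho_k/(2H).$$

For small $h$ the right side of (12) is at most $h_k\rho_k/(4H)$. Therefore

$$\|x^{k+1}-\tilde x^k\|\le\frac{h_k\rho_k}{4H}\le d_k-d_{k+1}.$$

It follows that $\sum h_k\rho_k<\infty$. Thus $\{x^k\}$ has finite length, and its limit lies in $\mathcal S$. By (17), for every $k$,

$$\|x^\infty-X_\infty\|\le\|x^k-X_\infty\|+d_k\le2\|x^k-X_\infty\| .$$

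Fix $t$ and choose $k$ with $t\le t_k\le t+h$. As $h\to0$, the right side tends to $2\|X(t)-X_\infty\|$, which is arbitrarily small for large $t$. $\square$

## 4. Worst Case Problems

The equality cases in the proof of Theorem 1 suggest how an extremal error should move. It should follow a logarithmic spiral until its angle with $u$ is $\theta$, and then move parallel to $u$. We construct box constrained problems that approximate this motion.

### 4.1. Test problems

Fix $0\le\alpha<\theta<\pi/2$, put $\tau=\tan\theta$, and let $\Psi$ be given by (5). For $y=R(\cos\varphi,\sin\varphi)\in\mathbb R^2$ define

$$L_\beta(y)=y_1\sin\beta-y_2\cos\beta=R\sin(\beta-\varphi).$$

Let $\nu$ be the measure on $[\alpha,\theta]$ consisting of a unit mass at $\theta$ and the density $4\tau\exp(2\tau(\theta-\beta))$. Consider the $C^1$ convex function

$$F(y)=\tfrac12y_1^2+\tfrac12\int\big(L_\beta(y)\big)_+^2\,d\nu(\beta).$$

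**Lemma 4.** *For $\alpha\le\varphi\le\theta$,*

$$2F(y)=R^2G(\varphi),\qquad G(\varphi)=\cos^2\theta\,\exp\big(2\tau(\theta-\varphi)\big). \tag{18}$$

*The solution of $y'=-\nabla F(y)$ with $y(0)=(\cos\alpha,\sin\alpha)$ stays in $[0,1]^2$, has length less than $3$, and tends to $(0,\Psi)$.*

*Proof.* In the given sector, $2F/R^2$ equals

$$\cos^2\varphi+\sin^2(\theta-\varphi)+\int_\varphi^\theta4\tau\exp\big(2\tau(\theta-\beta)\big)\sin^2(\beta-\varphi)\,d\beta .$$

This function and $G$ both solve the equation $g'''+4g'=-8\tau\exp(2\tau(\theta-\varphi))$. At $\varphi=\theta$, both have value $\cos^2\theta$, first derivative $-\sin2\theta$ and second derivative $4\sin^2\theta$. This proves (18).

In polar coordinates the flow is $R'=-RG(\varphi)$, $\varphi'=\tau G(\varphi)$. Hence $R=\exp(-(\varphi-\alpha)/\tau)$ until $\varphi$ reaches $\theta$, which happens in finite time. At that moment $y_2=\Psi$.

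For $\theta\le\varphi\le\pi/2$ we have $\nabla F=(y_1,0)$. From then on, $y_2$ is constant and $y_1$ decreases to zero. Since $R$ and $\varphi$ are monotone throughout, the length is at most $1+\pi/2$. $\square$

Given an integer $N\ge\pi\tau$ and a number $M\ge1$, let

$$\beta_i=\alpha+i(\theta-\alpha)/N,\qquad p_i=\nu\big((\beta_{i-1},\beta_i]\big)^{1/2}.$$

The test problem has unknown $x=[y;\zeta]\in\mathcal B=[0,1]^{N+2}$, data $b=0$, true solution $x^\dagger=0$, and matrix defined by

$$Ax=\Big(y_1,\ p_1\big(L_{\beta_1}(y)+M\zeta_1\big),\ \dots,\ p_N\big(L_{\beta_N}(y)+M\zeta_N\big)\Big). \tag{19}$$

This matrix has full row rank. A zero row can be appended if one requires $m\ge n$, as in [15].

**Lemma 5.** *For problem (19), the limit of the flow (15) satisfies*

$$\|X_\infty\|\ge\Psi-\|x^0-(\cos\alpha,\sin\alpha,0,\dots,0)\|-\frac{27(\tau+\tau^{-1})}N-\frac{3\sqrt N}M .$$

*Proof.* Put

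$$F_N(y)=\tfrac12y_1^2+\tfrac12\sum_{i=1}^Np_i^2\big(L_{\beta_i}(y)\big)_+^2 .$$

Let $y(t)$ be the curve of Lemma 4, and set $Y=[y;\zeta]$ with $\zeta_i=(L_{\beta_i}(y))_-/M$. Then $Y$ is a Lipschitz curve in $\mathcal B$, and $\zeta(0)=0$.

Along this curve,

$$\nabla_yf=\nabla F_N(y),\qquad \partial f/\partial\zeta_i=Mp_i^2\big(L_{\beta_i}(y)\big)_+ .$$

The last quantity is nonnegative and vanishes unless $\zeta_i=0$, so it is cancelled by an element of $N_{\mathcal B}(Y)$. Hence (16) applies with

$$g=[\nabla F_N(y)-\nabla F(y);\ \zeta'].$$

Since $|\zeta_i'|\le\|y'\|/M$, we have $\int_0^\infty\|\zeta'\|\le3\sqrt N/M$.

The first block of $g$ vanishes when $\varphi\ge\theta$. When $\varphi<\theta$, the function $\beta\mapsto(L_\beta(y))_+\nabla L_\beta$ is $2$-Lipschitz and vanishes for $\beta\le\varphi$. Passing from $F$ to $F_N$ moves the mass of $\nu$ by at most $\theta/N$, and $\nu([\beta,\theta])\le2\exp(2\tau(\theta-\beta))$. Therefore

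$$\|\nabla F_N(y)-\nabla F(y)\|\le\frac{4\theta}N\exp(2\tau\theta/N)\exp\big(2\tau(\theta-\varphi)\big)=\frac{4\theta}N\exp(2\tau\theta/N)\,(\tau+\tau^{-1})\,\varphi'.$$

Since $2\tau\theta\le N$, the integral in time is at most $\pi^2\exp(1)(\tau+\tau^{-1})/N\le27(\tau+\tau^{-1})/N$. Finally, $\lim\|Y(t)\|\ge\Psi$, and the result follows from (16). $\square$

### 4.2. Sharpness of the bound

**Theorem 2.** *Let $0\le\alpha<\pi/2$, $K>1$ and $\varepsilon>0$. There is a consistent problem on a unit cube, satisfying (2), with angle exactly $\alpha$ and quotient at most $K$, for which*

$$\|x^\infty-x^\dagger\|\ge\big(\Psi(\alpha,K)-\varepsilon\big)\|x^0-x^\dagger\| .$$

*This holds for Algorithm 1, and also for Algorithm 2 with every choice of the $j_k$.*

*Proof.* Choose $K'\in(1,K)$ with $\Psi(\alpha,K')>\Psi(\alpha,K)-\varepsilon/2$. Use problem (19) with the angle $\theta$ corresponding to $K'$. The null space of $A$ is spanned by

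$$q=\big(0,\ 1,\ M^{-1}\cos\beta_1,\ \dots,\ M^{-1}\cos\beta_N\big).$$

For large $M$, define $\alpha_M\in[0,\pi/2)$ by $\sin\alpha_M=\|q\|\sin\alpha$, and take

$$x^0=(\cos\alpha_M,\sin\alpha_M,0,\dots,0).$$

Then $\|e^0\|=1$, and the angle of the problem is exactly $\alpha$.

Let $M\to\infty$ with $N$ fixed. We have $\alpha_M\to\alpha$ and $u\to\cos\alpha\,\mathbf e_1$. Write $w=(w_0,\dots,w_N)$. The last $N$ equations of $A^Tw=u$ are $Mp_iw_i=u_{i+2}$, so $w_i\to0$ for $i\ge1$. The first equation then gives $w_0\to\cos\alpha$. Also,

$$\|Au\|^2=\|Ax^0\|^2\longrightarrow2F_N(\cos\alpha,\sin\alpha).$$

As $N\to\infty$, this last value tends to $G(\alpha)=(K'\cos\alpha)^2$, by (18) and (4).

Taking first $N$ and then $M$ large, we thus make the quotient smaller than $K$. By Lemma 5 we can ensure at the same time that $\|X_\infty\|\ge\Psi(\alpha,K')-\varepsilon/4$.

By Lemma 3, for $D_m=hI$ with $h$ small, the limits of both algorithms lie within $\varepsilon/4$ of $X_\infty$. This choice of weights amounts to replacing $A$ by $\sqrt hA$, which changes neither the angle nor the quotient. $\square$

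Theorems 1 and 2 show that $\Psi(\alpha,K)$ is exactly the supremum of the final relative error of Algorithm 1 over problems with angle $\alpha$ and quotient at most $K$. For $K=1$ it is attained by $A=(1\ \ 0)$, $b=0$ and $x^\dagger=0$ on $[0,1]^2$, with $x^0=(\cos\alpha,\sin\alpha)$.

**Remark 1.** The effect also appears when the solution is unique. Take $\alpha=0$ in Theorem 2 and append the equation $\delta q^Tx=0$, with $\delta>0$. The matrix becomes square and nonsingular. Since $e^0\perp q$, neither the quotient nor the iterates without bounds change. Each iterate of Algorithm 1 depends continuously on $\delta$. Hence, for small $\delta$, there is an arbitrarily long range of iterations in which the relative error is below $\varepsilon$ without bounds and above $\Psi(0,K)-2\varepsilon$ with them.

### 4.3. Dependence on the condition number

Let $\mathcal E(\kappa)$ be the supremum of $\|x^\infty-x^\dagger\|/\|x^0-x^\dagger\|$ for Algorithm 1. It is taken over all box constrained problems, of any dimension, that satisfy (2) and have $\alpha=0$ and $\kappa(A)\le\kappa$.

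**Theorem 3.** *For every $\kappa\ge1$,*

$$\frac{\kappa^2-1}{6(\kappa^2+1)}\le\mathcal E(\kappa)\le\Psi\Big(0,\frac{\kappa+\kappa^{-1}}2\Big). \tag{20}$$

*In particular, $\mathcal E(\kappa)$ has exact order $\kappa-1$ as $\kappa\to1$. As $\kappa\to\infty$,*

$$\mathcal E(\kappa)=1-\frac{\pi^2}{4\ln\kappa}+O\Big(\frac{\ln\ln\kappa}{\ln^2\kappa}\Big). \tag{21}$$

*Proof.* The upper bound in (20) follows from Theorem 1 and (3). For $\alpha=0$ and $\theta\to0$, formulas (4) and (5) give $\ln K\sim\theta^2/2$ and $\Psi\sim\theta\exp(-1)$. This bound is therefore asymptotic to $(\kappa-1)\exp(-1)$.

For the lower bound, put

$$\sigma=\frac{\kappa^2-1}{\kappa^2+1},\qquad a=\frac{(0,-1,1)}{\sqrt2},\qquad q=\frac{(0,1,1)}{\sqrt2},$$

and choose $A$ with

$$A^TA=\mathbf e_1\mathbf e_1^T+aa^T+\sigma(\mathbf e_1a^T+a\mathbf e_1^T).$$

The nonzero eigenvalues of this matrix are $1\pm\sigma$, so $\kappa(A)=\kappa$. Its null space is spanned by $q$.

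Take $b=0$, $x^\dagger=0$, $x^0=\mathbf e_1$ and $\mathcal B=[-1,1]^2\times[0,1]$. By Lemma 1, $\|x^k\|<1$ for $k\ge1$, so only the bound $x_3\ge0$ can be active. Thus

$$(I+A^TA)x^{k+1}=x^k+\mu_k\mathbf e_3,\qquad \mu_k\ge0,$$

and $\langle q,x^k\rangle$ is nondecreasing. Substitution shows that $x^1=(3,\sqrt2\sigma,0)/(6-\sigma^2)$. Hence $\|x^\infty\|\ge\langle q,x^1\rangle\ge\sigma/6$.

We turn to (21). For $\alpha=0$ and $\tau=\tan\theta\to\infty$, formulas (4) and (5) give

$$\ln K=\frac{\pi\tau}2-\ln\tau+O(1),\qquad \Psi=1-\frac\pi{2\tau}+O(\tau^{-2}). \tag{22}$$

Together with $\mathcal E(\kappa)\le\Psi(0,\kappa)$, this proves the upper estimate in (21).

For the lower estimate, use problem (19) with

$$\alpha=0,\qquad x^0=\mathbf e_1,\qquad N=\lceil\tau^3\rceil,\qquad M=\tau^2\sqrt N .$$

Since $\mathbf e_1^T$ is the first row of $A$, the angle of the problem is zero. By Lemmas 3 and 5, after a suitable rescaling of $A$, the final relative error is at least $\Psi-O(\tau^{-2})$.

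It remains to estimate $\kappa(A)$, which is unaffected by that rescaling. Since $\sum p_i^2\le2\exp(\pi\tau)$, the Frobenius norm gives $\|A\|\le3M\exp(\pi\tau/2)$. A right inverse of $A$ sends $(r_0,\dots,r_N)$ to

$$y=(r_0,0),\qquad \zeta_i=\frac{r_i/p_i-r_0\sin\beta_i}M .$$

For large $\tau$ we have $p_i^2\ge4\tau\theta/N\ge1/N$, so this right inverse has norm at most $1+2\sqrt N/M\le3$. The smallest singular value of $A$ is therefore at least $1/3$, and

$$\kappa(A)\le9M\exp(\pi\tau/2)\le\tau^4\exp(\pi\tau/2)$$

for large $\tau$.

Given a large $\kappa$, choose $\tau=\frac2\pi(\ln\kappa-4\ln\ln\kappa)$. Then $\kappa(A)\le\kappa$, and (22) yields the lower estimate in (21). $\square$

## 5. Conclusions

The improvement obtained from the bounds in the experiments of [15] does not hold for every problem. A bound that is active during the iteration can transfer part of the error into the null space of $A$, where the data no longer detect it. When the box contains an unconstrained least squares solution, the worst outcome for the exact scheme is given by (4) and (5). Even for a quotient of about $3$, a problem that is solved exactly without bounds can retain almost half of its initial error once correct bounds are imposed.

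The worst case examples apply to BIOP with any number of inner iterations. The upper bound is proved for exact projections; Lemma 3 extends it to BIOP only for consistent systems and in the limit of small weights. We have not determined the worst case of BIOP for arbitrary weights, nor the exact value of $\mathcal E(\kappa)$ for $1<\kappa<\infty$.
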